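# When Does LinUCB Need Truncation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two-armed contextual bandits with i.i.d. $d$-dimensional contexts and linear expected rewards. Song and Zhou gave an instance on which LinUCB has regret of order $d^2\log^2T$, against the optimal $d\log T$, and proposed to truncate its exploration. We ask on which instances truncation is needed. The answer depends on the imbalance between the second moment matrices $\Sigma_1,\Sigma_2$ of the contexts on which each arm is optimal. For fixed $d$, the regret of LinUCB is asymptotic to $\sigma^2(1+d/4)B\log^2T$ if an explicit boundary integral $B$ is positive, and is $O(\log T)$ if $B=0$. For a class of contexts that includes the sphere and bounded isotropic log-concave laws, it is $O(d\log T+\|\Sigma_1-\Sigma_2\|^2d^2\log^2T)$ in every dimension. In particular, for the symmetric laws among these examples, unmodified LinUCB is minimax optimal whenever $3\le d\le\sqrt T$. On the family of Song and Zhou we prove a matching lower bound, uniformly in the imbalance and the truncation time.

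**MSC:** Primary 62L10; secondary 62L05.

**Keywords:** Stochastic linear bandits, upper confidence bounds, minimax optimality, biased coin designs.

## 1. Introduction

In a contextual bandit problem, a decision maker sees a covariate, chooses an arm, and observes only the reward of that arm. A standard way to ensure enough exploration is to add a bonus to each estimated reward. For linear rewards this gives the LinUCB algorithm [1].

We consider two arms with expected rewards $\theta_1'X_t$ and $\theta_2'X_t$, where the contexts $X_t\in\mathbb R^d$ are i.i.d. and may fall arbitrarily close to the decision boundary. Under a margin condition, Goldenshluger and Zeevi [7] show that the optimal regret over $T$ rounds is of order $\log T$. For LinUCB, Hamidi and Bayati [9] prove an $O(\log^2T)$ bound.

Song and Zhou [17] make the latter bound $O(d^2\log^2T)$ and show that it is attained. They attribute the loss to over-exploration and propose Tr-LinUCB, which drops the bonus after a truncation time $S$. With a suitable $S$, it achieves the minimax rate $d\log T$ in the low dimensional regime $d\le\log T/\log\log T$.

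Their two lower bounds use different contexts. The minimax bound holds for the uniform distribution on a sphere. For the bound on LinUCB, one hemisphere is given probability $p=0.6$, so that, as they explain, the two arms receive unequal bonuses. This suggests a question. *What happens at $p=1/2$, where each bonus is just as excessive? More generally, on which instances does LinUCB need truncation?*

### 1.1. Our contributions

First, for fixed $d$ and contexts with a density, possibly with an intercept, we give an exact criterion. A number $B\ge0$ measures the disagreement between the two confidence widths on the decision boundary. If $B>0$, we find the leading term of the regret, with its constant, for every truncation time $S\gg\log T$. If $B=0$, the regret is $O(\log T)$ without truncation.

Second, we prove an upper bound that holds in every dimension. It shows that LinUCB has regret $O(d\log T)$ for the uniform distribution on the sphere, and for bounded, symmetric, isotropic log-concave contexts. This improves the best bound known to us, that of [17], by a factor $d\log T$. The dimension may be a power of $T$. The bonuses themselves are not small: they stay at least of the order of the rewards for about $d^2\log d$ rounds. We show that the algorithm forces them to cancel.

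Third, for the hemisphere instances of [17], with $p\in[1/4,3/4]$ and $T\ge d^4$, we show that the regret of LinUCB is of exact order
$$d\log T+(2p-1)^2d^2\log^2T .$$
Thus its regret is of order $d\log T$ precisely when $|p-1/2|=O((d\log T)^{-1/2})$. We also determine the order for every truncation time. As a consequence, the insensitivity of Tr-LinUCB to overshooting, proved in [17] for low dimensions, fails in higher dimensions.

### 1.2. More on related work

When contexts are diverse and the reward gaps are bounded away from zero, optimistic algorithms can have bounded regret [10, 15]. There the bonus eventually changes no decision, whereas here contexts arrive arbitrarily close to the boundary. Greedy algorithms have logarithmic or polylogarithmic regret under diversity conditions [3, 12]. We use the idea of [3] that every halfspace carries information, but those analyses have no bonus to control.

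Kalvit and Zeevi [11] show that UCB splits its samples evenly between nearly equal arms, and Liu, Tan and Xu [14] obtain D-optimal limits for LinUCB with small gaps. The papers [4, 6] study its design matrix on curved action sets. These works concern fixed action sets. The restoring force in Section 5 resembles that of the biased coin designs of Efron [5] and Atkinson [2].

### 1.3. Outline and notations

Section 2 formulates the problem and Section 3 states the results. Sections 4, 5 and 6 prove the exact asymptotics, the upper bound and the lower bound, and Section 7 concludes. Two lemmas are proved in the appendix.

**Notations.** We write $\ell=\log T$, and $I(\cdot)$ for an indicator. For a symmetric matrix $V$, $\|V\|$ and $\|V\|_F$ are the operator and Frobenius norms, and $V^\circ=V-d^{-1}\mathrm{tr}(V)\mathbb I_d$ is the traceless part. For a function $f$ of the context, $\|f\|_2^2=\mathbb Ef(X)^2$, and $\|f\|_\infty$ is its supremum norm on the support of $X$. Positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

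## 2. Problem formulation and the algorithm

Let $(X_t,\epsilon_t^{(1)},\epsilon_t^{(2)})$, $t\ge1$, be i.i.d. copies of $(X,\epsilon^{(1)},\epsilon^{(2)})$. At time $t$ one sees $X_t$, selects $A_t\in\{1,2\}$, and receives $Y_t=\theta_{A_t}'X_t+\epsilon_t^{(A_t)}$. For a horizon $T\ge\max\{d,16\}$, the regret is
$$R_T=\sum_{t=1}^T\mathbb E\big[\max_k\theta_k'X_t-\theta_{A_t}'X_t\big].$$
Throughout, we assume the following for positive constants $m_\theta,m_X,\sigma$.

**(A.I)** For $k=1,2$ and $\tau\in\mathbb R$, almost surely, $\|\theta_k\|\le m_\theta$, $\|X\|\le m_X\sqrt d$ and $\mathbb E[e^{\tau\epsilon^{(k)}}\mid X]\le e^{\tau^2\sigma^2/2}$.

Put $\Delta=\theta_1-\theta_2$, $D=\Delta'X$ and $U=\|X\|/\sqrt d$, and define
$$\Sigma_1=\mathbb E[XX'I(D>0)],\qquad\Sigma_2=\mathbb E[XX'I(D<0)],\qquad\gamma=\|\Sigma_1-\Sigma_2\|.$$
We call $\gamma$ the *imbalance*. It is zero for every $\Delta$ if $X$ and $-X$ have the same law.

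### 2.1. LinUCB and Tr-LinUCB

We use the algorithm of [17]. Fix $\lambda>0$ and let
$$V_t^{(k)}=\lambda\mathbb I_d+\sum_{s\le t}X_sX_s'I(A_s=k),\qquad\hat\theta_t^{(k)}=(V_t^{(k)})^{-1}\sum_{s\le t}X_sY_sI(A_s=k).$$
The bonus for a design matrix $V$ is
$$w(V,x)=\big\{\beta\big((\det V)^{1/d}\big)\,x'V^{-1}x\big\}^{1/2},\qquad\sqrt{\beta(y)}=m_\theta\sqrt\lambda+\sigma\sqrt{2\ell+d\log(y/\lambda)}.$$
Given $S\in\{0,\dots,T\}$, the arm $A_{t+1}$ maximizes $(\hat\theta_t^{(k)})'X_{t+1}+w(V_t^{(k)},X_{t+1})I(t<S)$. Ties are broken by a fair coin. The case $S=T$ is LinUCB.

Equivalently, the arm is chosen by the sign of $\Delta'X_{t+1}+f_t(X_{t+1})$, where $f_t(x)=e_t'x+b_t(x)$ and
$$e_t=\hat\theta_t^{(1)}-\hat\theta_t^{(2)}-\Delta,\qquad b_t(x)=\{w(V_t^{(1)},x)-w(V_t^{(2)},x)\}I(t<S).$$
Finally, define
$$a_t=\sqrt{(d\ell+d^2\log t)/t},\qquad\Lambda_S=\sum_{t=1}^S\min\{1,a_t^2\}.$$
Here $a_t$ is the typical size of one bonus. It decreases for $t\ge3$, and $a_t^2\le2d^2\ell/t$.

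## 3. Regret analysis

### 3.1. Assumptions

For fixed $d$ we need one further condition. If the first component of $X$ is an intercept, let $\tilde X,\tilde\Delta$ be $X,\Delta$ with that component removed. Otherwise let $\tilde X=X$ and $\tilde\Delta=\Delta$. We regard functions of $x$ as functions of $\tilde x$.

**(A.II)** We have $\tilde\Delta\ne0$, and $\tilde X$ has a bounded Lebesgue density $\varrho$. With respect to surface measure on the hyperplane $\mathcal H=\{\tilde x:\Delta'x=0\}$, almost every point of $\mathcal H$ is a continuity point of $\varrho$, and $\int_{\mathcal H}\varrho>0$.

For results that are uniform in $d$, we assume instead the following, for some $L\ge1$, all unit vectors $u,v$, and all $\tau>0$.

**(A.III)** $\|\Delta\|\ge1/L$, and $\mathbb E[(1+|u'X|^3)I(|v'X|\le\tau)]\le L\tau$.

**(A.IV)** $\mathbb P(0<v'X<\tau,\ U\ge1/L)\ge\min\{\tau,1\}/L$.

**(A.V)** $\mathbb E[(X'QX)^2/\|X\|^2]\le L\|Q\|_F^2/d$ for every symmetric traceless matrix $Q$.

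The first two conditions say that a thin slab through the origin has mass proportional to its width. The third is a concentration property of quadratic forms.

**Lemma 3.1.** *Let $d\ge3$. The conditions on $X$ in (A.III)–(A.V) hold with an absolute constant $L$ if $X$ is uniform on the sphere of radius $\sqrt d$. They hold with $L$ depending only on $m_X$ if $X$ is isotropic and log-concave with $\|X\|\le m_X\sqrt d$. They are preserved, with $L$ replaced by $CL$, under a change of measure with density in $[1/C,C]$.*

*Proof.* See Appendix B. ∎

### 3.2. Exact asymptotics for fixed $d$

Under (A.II), define
$$\psi(x)=\sqrt{x'\Sigma_1^{-1}x}-\sqrt{x'\Sigma_2^{-1}x},\qquad B=\frac1{\|\tilde\Delta\|}\int_{\mathcal H}\psi^2\varrho .$$

**Theorem 3.2.** *Fix $\lambda$ and an instance satisfying (A.I) and (A.II). There is a constant $C_0$ such that the following hold as $T\to\infty$, for $C_0\log T\le S\le T$.*

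*(i) If $B>0$ and $S/\log T\to\infty$, then*
$$R_T\sim\sigma^2B\Big\{\log T\,\log\frac S{\log T}+\frac d4\log^2S\Big\}.$$
*In particular, LinUCB has $R_T\sim\sigma^2(1+d/4)B\log^2T$.*

*(ii) If $B=0$, then $R_T=O(\log T)$ uniformly in $S$.*

*Proof.* See Section 4. ∎

For $B>0$ and $S\sim\log^\kappa T$ with $\kappa>1$, part (i) gives $R_T\sim\sigma^2B(\kappa-1)\log T\log\log T$. Thus the $\log\log T$ factor in the overshooting bound of [17] cannot be removed.

As an example, let $X=(1,Z)'$ with $Z$ uniform on $(-1,1)$. Let $D=Z-z_0$ with $|z_0|<1$, and put $p=\mathbb P(D>0)$. At the boundary point the two quadratic forms in $\psi$ equal $4/p$ and $4/(1-p)$. Hence LinUCB has regret $O(\log T)$ if $p=1/2$, and otherwise
$$R_T\sim3\sigma^2\{p^{-1/2}-(1-p)^{-1/2}\}^2\log^2T .$$

### 3.3. Optimality of LinUCB for balanced instances

**Theorem 3.3.** *Assume (A.I) and (A.III)–(A.V). There is a constant $C$, depending only on $m_\theta,m_X,\sigma,\lambda,L$, such that for all $d$, all $T\ge\max\{d,16\}$ and all $0\le S\le T$,*
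$$R_T\le C(d\log T+\gamma^2\Lambda_S).$$
*In particular, LinUCB has $R_T\le C(d\log T+\gamma^2d^2\log^2T)$.*

*Proof.* See Section 5. ∎

The minimax family of [17] is the following.

**(P.I)** $d\ge3$, $\theta_1=0$ and $1/2\le\|\theta_2\|\le1$. The noises are independent standard normal variables, independent of $X$. The law of $X$ is fixed, and is one of the first two types in Lemma 3.1.

It is proved in [17, Section 6], without the low dimensional restriction, that every rule has worst-case regret at least $cd\log(T/d)$ on (P.I). Together with Theorem 3.3 and Lemma 3.1, this gives the next result.

**Corollary 3.4.** *If the law of $X$ in (P.I) is symmetric about the origin, then LinUCB with $\lambda=m_\theta=\sigma=1$ has $R_T\le Cd\log T$, where $C$ depends only on $m_X$. It is minimax rate optimal on (P.I) whenever $d\le\sqrt T$.*

### 3.4. The transition between the two rates

We now let $p$ vary in the hemisphere instances of [17].

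**(P.II)** $d\ge3$ and $\theta_1=-\theta_2=(1,0,\dots,0)'$. With probability $p$ the context is uniform on $\{\|x\|=\sqrt d,\ \Delta'x>0\}$, and otherwise it is uniform on the opposite hemisphere. The noises are as in (P.I), and $\lambda=m_\theta=\sigma=1$.

Here $\Sigma_1=p\mathbb I_d$ and $\Sigma_2=(1-p)\mathbb I_d$, so $\gamma=|2p-1|$.

**Theorem 3.5.** *Consider (P.II) with $p\in[1/4,3/4]$ and $0\le S\le T$. The following hold with absolute constants.*

*(i) For all $T\ge\max\{d,16\}$, $R_T\ge c(2p-1)^2\Lambda_S-Cd\log T$.*

*(ii) If $T\ge d^4$, then $R_T\asymp d\log T+(2p-1)^2\Lambda_S$. For LinUCB this reads $R_T\asymp d\log T+(2p-1)^2d^2\log^2T$.*

*Proof.* See Section 6. ∎

We note two consequences. First, take $T=d^2$ and let $d$ grow. The regret of LinUCB is $O(\sqrt T\log T)$ at $p=1/2$, but is linear in $T$ at every other fixed $p$.

Second, fix $p\ne1/2$ and take $S=\lfloor d\log^\kappa T\rfloor$ with $\kappa>1$. If $\log^\kappa T\le d\le T^{1/4}$, then $\Lambda_S=S$ and so $R_T\asymp S$. In this range the cost of overshooting is linear in $S$, as it is for forced sampling.

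## 4. Exact asymptotics: proof of Theorem 3.2

We begin with three lemmas that are also used later. The *fixed setting* is that of Theorem 3.2, where constants may depend on the instance and $\lambda$. The *uniform setting* is that of Theorem 3.3, where they depend only on the parameters listed there. In both settings,
$$\mathbb P(|D|\le\tau)\le C\tau,\qquad\|\mathbb E[XX'I(|D|\le\tau)]\|\le C\tau,\qquad c\mathbb I_d\preceq\Sigma_k\preceq C\mathbb I_d.\tag{1}$$

In the fixed setting, (1) holds because $X$ and $\varrho$ are bounded, and $\varrho$ is bounded below on a ball centered on $\mathcal H$. In the uniform setting, the first two bounds follow from (A.III). Each halfspace through the origin has mass at least $1/L$, while $\mathbb P(|v'X|\le1/(2L^2))\le1/(2L)$. This gives $\Sigma_k\succeq c\mathbb I_d$. For any function $\phi$ with values in $[0,1]$, (A.V) gives
$$\|\mathbb E[(XX')^\circ\phi(X)]\|_F\le\sup_{\mathrm{tr}Q=0,\ \|Q\|_F\le1}\mathbb E|X'QX|\le m_X\sqrt L.\tag{2}$$
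Since $\mathrm{tr}\,\Sigma_k\le m_X^2d$, it follows that $\Sigma_k\preceq C\mathbb I_d$.

For a function $f$, let
$$\mathcal R^+(f)=\mathbb E\big[|D|\,I\big(D(D+f(X))\le0\big)\big],$$
and define $\mathcal R^-(f)$ in the same way with a strict inequality. Let $\mathcal F_t$ be the history up to time $t$, and let $r_t$ be the conditional expected regret of round $t+1$ given $\mathcal F_t$. Then
$$R_T=\sum_{t=0}^{T-1}\mathbb Er_t,\qquad\mathcal R^-(f_t)\le r_t\le\mathcal R^+(f_t)\le C.$$
In particular, an event of probability $O(1/T)$ contributes $O(1)$ to $R_T$.

**Lemma 4.1.** *(i) For $\alpha\in(0,1)$, $\mathcal R^\pm(\alpha f+(1-\alpha)g)\le\mathcal R^\pm(f)+\mathcal R^\pm(g)$.*

*(ii) $\mathcal R^+(f)\le C\min\{\|f\|_\infty^2,\|f\|_2^{4/3}\}$ and $\mathbb P(|D|\le|f(X)|)\le C\|f\|_2^{2/3}$.*

*(iii) In the uniform setting, if $f(x)=e'x$, then $\mathcal R^+(f)\le C\|e\|^2$ and $\mathbb P(|D|\le|f(X)|)\le C\|e\|$.*

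*Proof.* Part (i) holds because $D(D+f(X))$ is affine in $f$.

For the other parts, note that $\mathcal R^+(f)\le\mathbb E[|D|I(|D|\le|f(X)|)]$. By (1), this is at most $C\|f\|_\infty^2$. Splitting at $|D|=\tau$ bounds it by $C\tau^2+\|f\|_2^2/\tau$, and bounds the probability in (ii) by $C\tau+\|f\|_2^2/\tau^2$. Take $\tau=\|f\|_2^{2/3}$.

For (iii), (A.III) and Markov's inequality give, for $j\ge0$,
$$\mathbb P\big(2^j\|e\|<|D|\le2^{j+1}\|e\|,\ |D|\le|e'X|\big)\le C8^{-j}2^j\|e\|.$$
Sum over $j$, with and without the weight $2^{j+1}\|e\|$, and use (1) on $\{|D|\le\|e\|\}$. ∎

Call a symmetric matrix *$t$-regular* if its eigenvalues lie in $[ct,Ct]$. Let $t_0=\lceil C_0d\ell\rceil$, where $C_0\ge1$ is a sufficiently large constant.

**Lemma 4.2.** *In the fixed setting assume $S\ge t_0$. In the uniform setting let $S$ be arbitrary. For suitable constants, let $\mathcal E_t\in\mathcal F_t$ be the event that, for $k=1,2$,*

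*(a) $V_t^{(k)}$ is $t$-regular;*

*(b) $\|\hat\theta_t^{(k)}-\theta_k\|\le C\sqrt{(d+\ell)/t}$;*

*(c) $\|V_t^{(k)}-t\Sigma_k\|\le Cta_t$;*

*(d) $\|(V_t^{(k)})^\circ\|_F\le C(t+d\sqrt{t\ell})$.*

*With probability at least $1-C/T$, the event $\mathcal E_t$ occurs for all $t_0\le t\le T$. Moreover, $\mathbb E[\|e_t\|^2I(\mathcal E_t)]\le Cd/t$.*

*Proof.* See Appendix A. ∎

The conclusion remains true, with the same constants, if $C_0$ is increased afterwards. Next let $q(y)=y\beta'(y)/\beta(y)$. With $W=\sqrt{2\ell+d\log(y/\lambda)}$, we have $q(y)=d/\{W(W+m_\theta\sqrt\lambda/\sigma)\}$. Hence $q\le d/W^2$ and $|yq'(y)|\le d^2/W^4$, so
$$0<q(y)\le1/2,\qquad|yq'(y)|\le1/4\qquad\text{for }y\ge e^2\lambda.\tag{3}$$

**Lemma 4.3.** *If $t\ge t_0$ and $V,\bar V$ are $t$-regular, then $\|w(V,\cdot)\|_\infty\le Ca_t$ and*
$$\|w(V,\cdot)-w(\bar V,\cdot)\|_\infty\le Ca_t\|V-\bar V\|/t.$$

*Proof.* The first bound follows from the definition of $w$. For $x\ne0$, the derivative of $\log w(V,x)^2$ in a direction $E$ is
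$$q\big((\det V)^{1/d}\big)\frac{\mathrm{tr}(V^{-1}E)}d-\frac{x'V^{-1}EV^{-1}x}{x'V^{-1}x}=O(\|E\|/t).$$
Integrate the derivative of $w$ along the segment from $V$ to $\bar V$. ∎

*Proof of Theorem 3.2.* Let $\tau_t=\sigma\sqrt{(2\ell+d\log t)/t}$. Since $d$ is fixed, $a_t^2\le C\ell/t$, and $\sqrt{\beta(y)/t}=\tau_t+O(t^{-1/2})$ for $y\asymp t$. By Lemmas 4.2 and 4.3, on $\mathcal E_t$,
$$f_t=\tau_t\psi\,I(t<S)+\zeta_t,\qquad\|\zeta_t\|_\infty\le C(\|e_t\|+\ell/t+t^{-1/2}).$$
Thus $\sum_{t_0\le t<T}\mathbb E[\|\zeta_t\|_\infty^2I(\mathcal E_t)]\le C\ell$. For $\alpha\in(0,1)$ and $t<S$, write
$$f_t=\alpha\frac{\tau_t\psi}\alpha+(1-\alpha)\frac{\zeta_t}{1-\alpha},\qquad\alpha\tau_t\psi=\alpha f_t+(1-\alpha)\frac{-\alpha\zeta_t}{1-\alpha}.$$
Lemma 4.1 then yields
$$\sum_{t_0\le t<S}\mathcal R^-(\alpha\tau_t\psi)-C_\alpha\ell\ \le\ R_T\ \le\sum_{t_0\le t<S}\mathcal R^+(\tau_t\psi/\alpha)+C_\alpha\ell.\tag{4}$$

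Substitute $\tilde x=z+\tau y\tilde\Delta/\|\tilde\Delta\|^2$ with $z\in\mathcal H$, so that $\Delta'x=\tau y$. By dominated convergence, as $\tau\downarrow0$,
$$\frac{\mathcal R^\pm(\tau\psi)}{\tau^2}\to\frac1{\|\tilde\Delta\|}\int_{\mathcal H}\int_{\mathbb R}|y|\,I\big(y(y+\psi(z))<0\big)\,dy\,\varrho(z)\,dz=\frac B2.$$
For any fixed $M$, the terms with $t\le M\ell$ contribute $O(\ell)$ to (4), and the other terms have $\tau_t^2\le C/M$. If $S/\ell\to\infty$, then
$$\sum_{M\ell<t<S}\tau_t^2=\sigma^2\Big\{2\ell\log(S/\ell)+\frac d2\log^2S\Big\}+O(\ell),$$
and the main term is of larger order than $\ell$. Letting $T\to\infty$, then $M\to\infty$, and then $\alpha\uparrow1$ proves (i).

If $B=0$, the polynomial $x'(\Sigma_1^{-1}-\Sigma_2^{-1})x$ vanishes on a subset of $\mathcal H$ of positive measure, and hence on all of $\mathcal H$. Since $\psi$ is Lipschitz, $|\psi(X)|\le C|D|$. Therefore $\mathcal R^+(\tau\psi)=0$ for all small $\tau$. With $\alpha=1/2$, the sum on the right of (4) has only $O(\ell)$ nonzero terms, which proves (ii). ∎

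## 5. Upper bound in every dimension: proof of Theorem 3.3

We work in the uniform setting, and first describe the strategy. Lemmas 4.2 and 4.3 give $\|b_t\|_\infty\le C(\gamma a_t+a_t^2)$. This suffices after time $d^3\ell$, but is too weak before then. For the earlier period we summarize each design matrix by a scalar, its *effective sample size*, which nearly determines its bonus. We then show that the difference of the two scalars is a random walk with a restoring drift.

Let $V$ be $t$-regular with $t\ge t_0$. Let $h\le g\le n$ be the harmonic, geometric and arithmetic means of its eigenvalues. Define $\nu(V)$ as the solution $\nu\ge e^2\lambda$ of
$$\beta(\nu)/\nu=\beta(g)/h.\tag{5}$$
Also let $\omega(y)=\sqrt{d\beta(y)/y}$. By (3),
$$\omega(y)\asymp a_t,\qquad-\omega'(y)\asymp a_t/t\qquad\text{for }y\asymp t\ge t_0.\tag{6}$$

**Lemma 5.1.** *The number $\nu(V)$ is well defined, and $\nu(V)\asymp t$. With $H=V/n-\mathbb I_d$ and $\delta=\nu(V+XX')-\nu(V)$, we have $|\delta|\le C$ and*
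$$\|w(V,X)-\omega(\nu(V))U\|_2\le\frac{Ca_t\|H\|_F}d,\qquad\mathbb E|\delta-U^2|\le C\Big(\frac dt+\frac{1+\|H\|_F^2}d\Big).$$

*Proof.* See Section 5.1. ∎

Let $t_1=\min\{S,\lfloor d^3\ell\rfloor\}$ and
$$\eta_t=(d\ell/t)^{2/3}+(\ell/t)^{1/3}+(d/t)^{1/2}.$$
Then $\eta_t$ decreases, $t\eta_t$ increases, and $\sum_{s\le t}\eta_s\le3t\eta_t$. Moreover,
$$\max\{1/d,\ d\ell/t,\ \sqrt{\ell/t}\}\le\eta_t\quad(t_0\le t\le t_1),\qquad\sum_{t_0\le t\le t_1}\eta_t^2\le Cd\ell.\tag{7}$$
On $\mathcal E_t$, define
$$Z_t=\nu(V_t^{(1)})-\nu(V_t^{(2)}),\qquad m_t=\omega(\nu(V_t^{(2)}))-\omega(\nu(V_t^{(1)})).$$
By (6), $m_t$ has the sign of $Z_t$, and
$$|m_t|\asymp a_t|Z_t|/t.\tag{8}$$

On $\mathcal E_t$, both design matrices have $\|H\|_F\le C(1+d\sqrt{\ell/t})$. For $t_0\le t<t_1$, Lemma 5.1 therefore gives
$$\|b_t+m_tU\|_2\le C(\sqrt{\ell/t}+d\ell/t)\le C\eta_t^{3/2}.$$
Also $\|e_t\|\le C\eta_t$. Write $f_t=-m_tU+\zeta_t$, so that $\zeta_t$ is the sum of $e_t'x$ and $b_t+m_tU$. Applying Lemma 4.1 to these two terms shows that, on $\mathcal E_t$,
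$$\mathcal R^+(2\zeta_t)+\mathcal R^+(-\zeta_t)\le C\eta_t^2,\qquad\mathbb P\big(|D|\le2|\zeta_t(X)|\ \big|\ \mathcal F_t\big)\le C\eta_t,\tag{9}$$
where $X$ is independent of $\mathcal F_t$.

**Lemma 5.2.** *There are a time $t_*\in[2t_0,Cd\ell]$ and an event $\mathcal G\subset\bigcap_{t_0\le t\le T}\mathcal E_t$ of probability at least $1-C/T$, on which*
$$|m_t|\le C(\gamma+\eta_t)\min\{1,a_t\}\qquad\text{for all }t_*\le t<t_1.$$

*Proof.* See Section 5.2. ∎

*Proof of Theorem 3.3.* The times $t<t_*$ and the event $\mathcal G^c$ contribute at most $Cd\ell$. On $\mathcal G$, consider $t\ge t_*$.

*Case 1: $t<t_1$.* By (9) and Lemmas 4.1 and 5.2,
$$r_t\le\mathcal R^+(-2m_tU)+\mathcal R^+(2\zeta_t)\le C(\gamma^2\min\{1,a_t^2\}+\eta_t^2).$$

*Case 2: $t_1\le t<S$.* Here $t\ge\lfloor d^3\ell\rfloor$, so $a_t\le2$. Lemma 4.2(c) and Lemma 4.3 give $\|b_t\|_\infty\le Ca_t(\gamma+a_t)$. By Lemma 4.1,
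$$r_t\le C(\gamma^2\min\{1,a_t^2\}+a_t^4+\|e_t\|^2).$$

*Case 3: $t\ge S$.* Here $b_t=0$, so $r_t\le C\|e_t\|^2$.

The theorem follows from (7) and the bounds
$$\sum_{\lfloor d^3\ell\rfloor\le t\le T}a_t^4\le\sum_{t\ge\lfloor d^3\ell\rfloor}\frac{4d^4\ell^2}{t^2}\le Cd\ell,\qquad\sum_{t_0\le t\le T}\mathbb E[\|e_t\|^2I(\mathcal E_t)]\le Cd\ell.\tag{10}$$
∎

### 5.1. Proof of Lemma 5.1

*Step 1: existence.* Since $t\ge t_0$, we may assume $h^2/g\ge e^2\lambda$. By (3), $\beta(y)/y$ is strictly decreasing for $y\ge e^2\lambda$. At $y=h$ it is at most $\beta(g)/h$. At $y=h^2/g$ it is at least $\beta(g)/h$, because $q\le1/2$ gives $\beta(h^2/g)\ge\beta(g)h/g$. So (5) has a unique solution, and
$$h^2/g\le\nu\le h\le g\le n.$$
Let $\chi=\|H\|_F^2/d$, which is bounded by a constant. Since $\mathrm{tr}H=0$,
$$n/h=1+d^{-1}\mathrm{tr}\{H^2(\mathbb I_d+H)^{-1}\}=1+O(\chi).$$
Hence each of $\nu/n$, $h/n$ and $g/n$ is $1+O(\chi)$.

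*Step 2: the bonus.* The matrix $Q=hV^{-1}-\mathbb I_d$ is traceless. An eigenvalue $y$ of $H$ corresponds to an eigenvalue $O(|y|+\chi)$ of $Q$, so $\|Q\|_F\le C\|H\|_F$. By (5), $w(V,x)^2=\omega(\nu)^2(\|x\|^2+x'Qx)/d$. Therefore
$$|w(V,X)-\omega(\nu)U|\le\frac{\omega(\nu)}{\sqrt d}\,\frac{|X'QX|}{\|X\|},$$
and the bound on the bonus follows from (A.V) and (6).

*Step 3: the increment.* Differentiating the logarithm of (5) shows that the derivative of $\nu$ in a direction $E$ is $\mathrm{tr}(G(V)E)/d$, where
$$G(V)=\frac{\nu\,\{hV^{-2}-q(g)V^{-1}\}}{1-q(\nu)}.$$
On $t$-regular matrices we have $\|G\|\le C$, and $h,g,\nu$ are $C$-Lipschitz in operator norm. By (3), $G$ is then $(C/t)$-Lipschitz. The segment from $V$ to $V+XX'$ is $t$-regular because $\|X\|^2\le Cd\le Ct$. Thus
$$|\delta|\le C,\qquad|\delta-X'G(V)X/d|\le Cd/t.$$
By Step 1 and (3), $q(g)=q(\nu)+O(\chi)$. So an eigenvalue $y$ of $H$ corresponds to the eigenvalue
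$$\frac{(1+y)^{-2}-q(\nu)(1+y)^{-1}}{1-q(\nu)}+O(\chi)=1-\frac{2-q(\nu)}{1-q(\nu)}\,y+O(y^2+\chi)$$
of $G(V)$. It follows that
$$\big|X'G(V)X-\|X\|^2\big|\le3|X'HX|+C\|HX\|^2+C\chi\|X\|^2.$$
By (1) and (2), the right side has expectation at most $C(\|H\|_F+\|H\|_F^2)$. Dividing by $d$ completes the proof. ∎

### 5.2. Proof of Lemma 5.2

*Step 1: the drift.* Let $\gamma_0=\mathrm{tr}(\Sigma_1-\Sigma_2)/d$, so that $|\gamma_0|\le\gamma$. Fix $t_0\le t<t_1$ and work on $\mathcal E_t$. By Lemma 5.1, $|Z_{t+1}-Z_t|\le C$. We claim that $\mu_t=\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]$ satisfies, for a constant $C_1$,
$$|\mu_t-\gamma_0|\le C(|m_t|+\eta_t),\tag{11}$$
$$\mathrm{sgn}(Z_t)\mu_t\le\gamma+C\eta_t,\tag{12}$$
$$\mathrm{sgn}(Z_t)\mu_t\le-\eta_t\quad\text{if }|m_t|\ge C_1(\gamma+\eta_t).\tag{13}$$

By interchanging the arms, assume $m_t\ge0$. Write $X=X_{t+1}$, and let $J=1$ if $A_{t+1}=1$ and $J=-1$ otherwise. Lemma 5.1 and (7) give $|\mu_t-\mathbb E[JU^2\mid\mathcal F_t]|\le C\eta_t$.

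The arm is chosen by the sign of $D+\zeta_t(X)-m_tU$. If $|D|>2|\zeta_t(X)|$, then $J=-1$ when $D\le2m_tU/3$, and $J=1$ when $D>2m_tU$. So (9) gives
$$\varphi(2m_t)-C\eta_t\le\mu_t\le\varphi(2m_t/3)+C\eta_t,\qquad\varphi(m):=\mathbb E[U^2\{2I(D>mU)-1\}].$$
We have $\gamma_0-\varphi(m)=2\mathbb E[U^2I(0<D\le mU)]$. Hence (1), (A.IV) and $\|\Delta\|\le2m_\theta$ give
$$\gamma_0-Cm\le\varphi(m)\le\gamma_0-c\min\{m,1\}.$$
This proves (11) and (12).

For (13), note also that $\varphi(m)\le-\mathbb EU^2+2\mathbb ED^2/m^2$, and that $\mathbb EU^2\ge L^{-3}$ by (A.IV). Choose a constant $M\ge1$ such that $\varphi(2m/3)\le-L^{-3}/2$ for $m\ge M$. By increasing $C_0$ we can make $\eta_t$ as small as we wish for $t\ge t_0$. Then $\mu_t\le-\eta_t$ whenever $m_t\ge M$. If $m_t<M$, we have $\mu_t\le\gamma+C\eta_t-cm_t/M$. Thus (13) holds for large $C_1$.

*Step 2: fluctuations.* Apply Azuma's inequality to the bounded martingale differences $(Z_{j+1}-Z_j-\mu_j)I(\mathcal E_j)$, with a union bound over time intervals. This gives an event $\mathcal G$ of probability at least $1-C/T$, on which all the $\mathcal E_t$ occur and
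$$\Big|Z_t-Z_s-\sum_{j=s}^{t-1}\mu_j\Big|\le C\sqrt{(t-s)\ell}\qquad(t_0\le s\le t\le t_1).\tag{14}$$
We work on $\mathcal G$ from now on. There $|Z_{t_0}|\le Ct_0$. Since $t\eta_t\ge(d\ell)^{2/3}t^{1/3}$, there is a deterministic $t_*\in[2t_0,Cd\ell]$ such that $|Z_{t_0}|\le t\eta_t/4$ for $t\ge t_*$. Fix $t\in[t_*,t_1)$, and assume by symmetry that $Z_t>0$.

*Step 3: a bound for small bonuses.* Let $s\ge t_0$ be the smallest index such that $Z_j>0$ for all $j\in[s,t]$. Then $s=t_0$ or $Z_s\le C$. By (12), (14) and (7),
$$Z_t\le Z_s+t\gamma+C\sum_{j\le t}\eta_j+C\sqrt{t\ell}\le Ct(\gamma+\eta_t).$$
By (8), $m_t\le Ca_t(\gamma+\eta_t)$.

*Step 4: a bound for large bonuses.* Let $z=C_2(\gamma+\eta_t)t/a_t$. The sequence $(\gamma+\eta_j)j/a_j$ increases. So if $C_2$ is large, (8) and (13) show that $\mu_j\le-\eta_t$ whenever $t_0\le j\le t$ and $Z_j>z$.

Suppose $Z_t>z$, and let $s\ge t_0$ be the smallest index such that $Z_j>z$ for all $j\in[s,t]$. By (14),
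$$Z_t\le Z_s-(t-s)\eta_t+C\sqrt{(t-s)\ell}\le Z_s-(t-s)\eta_t/2+C\ell/\eta_t.$$
If $s>t_0$, then $Z_s\le z+C$. If $s=t_0$, then $Z_s\le t\eta_t/4\le(t-s)\eta_t/2$. In all cases $Z_t\le z+C\ell/\eta_t$.

By (7), $a_t\ell/t\le\sqrt2\,(d\ell/t)\sqrt{\ell/t}\le\sqrt2\,\eta_t^2$. Hence (8) gives $m_t\le C(\gamma+\eta_t)$. Together with Step 3, this proves the lemma. ∎

## 6. Lower bound: proof of Theorem 3.5

By Lemma 3.1, we are in the uniform setting with absolute constants. By symmetry, assume $p\ge1/2$. Then $U=1$ and $\gamma=\gamma_0=2p-1$. The density of $D$ is bounded below on $[-2,2]$ (see Appendix B), so a constant function $m$ satisfies
$$\mathcal R^-(m)\ge c\min\{m^2,1\}.\tag{15}$$

*Proof of part (i).* We work on $\mathcal G$ and treat two periods.

*Case 1: $t_*\le t<t_1$.* Here $|m_t|\le C$ by Lemma 5.2. Since $-m_t/2=(f_t-\zeta_t)/2$, Lemma 4.1(i), (9) and (15) give
$$r_t\ge cm_t^2-C\eta_t^2.$$
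Consider a block $[n,4n)\subset[t_*,t_1)$, and put $\bar m=(n^{-1}\sum_{n\le t<4n}m_t^2)^{1/2}$. There are $s\in[n,2n)$ and $s'\in[3n,4n)$ with $|m_s|,|m_{s'}|\le\bar m$. By (8), (11), (14) and the Cauchy–Schwarz inequality,
$$Cn\bar m/a_n\ \ge\ Z_{s'}-Z_s\ \ge\ n\gamma-Cn(\bar m+\eta_n).$$
Therefore $\gamma\min\{1,a_n\}\le C(\bar m+\eta_n)$. Since $a_t$ decreases and $\eta_t\asymp\eta_n$ on the block,
$$\sum_{n\le t<4n}r_t\ge c\gamma^2\sum_{n\le t<16n}\min\{1,a_t^2\}-C\sum_{n\le t<4n}\eta_t^2.$$
Sum this over $n=4^jt_*$, $j\ge0$, with $4n\le t_1$. The intervals $[n,16n)$ cover $[t_*,t_1)$ unless $t_1<4t_*$. In that case the whole period contributes at most $Cd\ell$ to $\Lambda_S$.

*Case 2: $\max\{t_*,t_1\}\le t<S$.* Let $m_t^*=\omega((1-p)t)-\omega(pt)\ge0$. By (6), $m_t^*\asymp\gamma a_t$. Lemmas 4.2(c) and 4.3 show that, on $\mathcal E_t$,
$$\|b_t+m_t^*\|_\infty\le Ca_t^2\qquad(t_0\le t<S).\tag{16}$$
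In this period $a_t\le2$. So Lemma 4.1 and (15) give
$$r_t\ge c\gamma^2a_t^2-C(a_t^4+\|e_t\|^2).$$

Add the two cases, take expectations, and use (7) and (10). The omitted terms of $\Lambda_S$ sum to at most $Cd\ell$, and $\Lambda_S\mathbb P(\mathcal G^c)\le C$. This proves (i). ∎

*Proof of part (ii).* For $T\ge d^4$ we have $\Lambda_T\asymp d^2\ell^2$. By part (i) and Theorem 3.3, it remains to show that $R_T\ge cd\ell$. The first round is decided by the coin and has regret at least $c$, so we may assume that $T$ is large.

Fix $t\in[T^{0.9},T)$. Since $d\le T^{1/4}$, we have $t\ge t_0$ and, uniformly as $T\to\infty$,
$$a_t\sqrt\ell=o(1),\qquad a_t^2=o(\sqrt{d/t}).$$
Let $\xi_t^{(k)}=\sum_{s\le t}X_s\epsilon_s^{(k)}I(A_s=k)$ and $M_t=\xi_t^{(1)}/p-\xi_t^{(2)}/(1-p)$. We have $V_t^{(k)}(\hat\theta_t^{(k)}-\theta_k)=\xi_t^{(k)}-\lambda\theta_k$. So on $\mathcal E_t$,
$$\|e_t-M_t/t\|\le C\big(1/t+a_t\sqrt{(d+\ell)/t}\big)=o(\sqrt{d/t}).$$

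Let the superscript $\perp$ denote the last $d-1$ coordinates. The martingale $M_t^\perp$ satisfies $\mathbb E\|M_t^\perp\|^2\ge(d-1)t$, and Burkholder's inequality in Hilbert space gives $\mathbb E\|M_t^\perp\|^4\le Cd^2t^2$. By the Paley–Zygmund inequality, $\|M_t^\perp\|^2\ge dt/3$ with probability at least $c$. Now use (16) if $t<S$, and $b_t=0$ otherwise. With probability at least $c/2$,
$$\rho:=\|e_t^\perp\|\ge\tfrac12\sqrt{d/t},\qquad\|e_t\|\le1,\qquad b_t\le\rho/4\ \text{ on the sphere}.$$

On this event the wrong arm is selected whenever $0<D<\rho/6$ and $W:=(e_t^\perp)'X^\perp/\rho\le-1/2$. Indeed, then $D+f_t(X)<\rho/4-\rho/2+\rho/4=0$. Given such a value of $D$, the variable $W$ is symmetric, has second moment $(d-D^2/4)/(d-1)\ge1$, and has fourth moment at most $4$. By the Paley–Zygmund inequality, $W\le-1/2$ with conditional probability at least $c$. Hence $r_t\ge c\rho^2$ on this event, and $\mathbb Er_t\ge cd/t$. Summing over $t$ gives $R_T\ge cd\ell$. ∎

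## 7. Conclusion

In the settings studied here, the excess regret of LinUCB comes from the difference between its two bonuses. For fixed $d$, truncation improves the order of the regret exactly when the limiting confidence widths disagree on the decision boundary. For balanced instances satisfying (A.III)–(A.V), the algorithm equalizes its bonuses and has regret $O(d\log T)$ in every dimension.

The uniform results exclude an intercept, which Theorem 3.2 allows. The dependence on $\gamma$ is sharp on (P.II), but we do not claim that it is sharp on every instance. It would be of interest to remove these restrictions and to treat more than two arms.

## Appendix A: Proof of Lemma 4.2

Each concentration bound below is applied with failure probability $O(T^{-3})$, followed by a union bound over times and arms. For deterministic sets $\mathcal B_s$ and $t\ge d\ell$, the matrix Bernstein inequality [18, Theorem 1.4] and (1) give
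$$\Big\|\sum_{s\le t}\big\{X_sX_s'I(X_s\in\mathcal B_s)-\mathbb E[XX'I(X\in\mathcal B_s)]\big\}\Big\|\le C\sqrt{td\ell}.\tag{17}$$
With $\mathcal B_s=\mathbb R^d$, this gives $\|\sum_{s\le t}X_sX_s'\|\le Ct$, and hence the upper bound in (a).

*Step 1: the lower bound in (a), fixed setting.* Lemma 5.1 of [17] states, for fixed $d$, that if $S\ge C\ell$ then with probability $1-O(1/T)$ we have $\lambda_{\min}(V_t^{(k)})\ge ct$ for both arms and all $t\ge C\ell$. Besides (A.I), it requires two properties for some $c>0$. The matrices $\mathbb E[XX'I(\pm D>c)]$ must be positive definite, and $\mathbb P(|v'X|\le c)\le1/4$ must hold for all unit $v$. The first follows as in (1). The second holds for bounded contexts with a bounded density [17, Lemma 3.1(i)].

*Step 2: the lower bound in (a), uniform setting.* Let $N_t^{(k)}$ count the pulls of arm $k$ up to time $t$. We first use a uniform bound over slabs, as in [17, Lemma 5.3]. Slabs have VC dimension $O(d)$, so by (A.III), simultaneously for all unit $v$ and $\tau>0$,
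$$\#\{s\le t:|v'X_s|\le\tau\}\le L\tau t+C\sqrt{t(d+\ell)}.\tag{18}$$
Taking $\tau=\alpha/(4L)$ shows that, for any constant $\alpha>0$ and $t\ge C_\alpha d\ell$,
$$N_t^{(k)}\ge\alpha t\quad\Longrightarrow\quad\lambda_{\min}(V_t^{(k)})\ge\alpha^3t/(32L^2).\tag{19}$$
It thus suffices to bound the counts from below.

Suppose that (18) holds at time $t$ and that $N_t^{(2)}\le\alpha t$, where $\alpha\le1/(4L)$ is a constant to be chosen. Let $y=2m_X^2t$ and $g_k=(\det V_t^{(k)})^{1/d}$. For $t\ge C_\alpha d\ell$ we have $g_1\le y$, $g_2\le\alpha y$ and $\alpha y\ge e^2\lambda$. Since $N_t^{(1)}\ge t/2$, (19) gives $w(V_t^{(1)},X)\le C\omega(y)$, with $C$ independent of $\alpha$.

Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $V_t^{(2)}$. The arithmetic–geometric mean inequality gives
$$w(V_t^{(2)},X)\ge\omega(g_2)\prod_{i=1}^d|v_i'X|^{1/d}.$$
By (A.III), $\mathbb E\log_+(1/|v'X|)\le L$ for every unit $v$. By Markov's inequality, the product is at least $e^{-2L^2}$ with conditional probability at least $1-1/(2L)$.

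Moreover, $\omega(g_2)^2\ge\alpha^{-1/2}\omega(y)^2$. If $g_2\ge e^2\lambda$, this follows from (3) and $g_2\le\alpha y$. Otherwise it follows, for $t\ge C_\alpha d\ell$, from $\omega(g_2)^2\ge cd\ell$ and $\omega(y)^2\le Cd^2\ell/t$.

So for small $\alpha$, arm 2 has the strictly larger bonus with conditional probability at least $1-1/(2L)$. If the two parameter estimates differ, then by (A.IV) arm 2 has the strictly larger estimated reward with probability at least $1/L$. If they coincide, the bonus or the coin decides. In every case, $\mathbb P(A_{t+1}=2\mid\mathcal F_t)\ge1/(2L)$.

Now suppose $N_t^{(2)}<\alpha t/2$ for some $t\ge t_0$. The last bound then applies at every time in $[t/2,t)$. Azuma's inequality for the martingale with increments $I(A_s=2)-\mathbb P(A_s=2\mid\mathcal F_{s-1})$ gives
$$N_t^{(2)}\ge(t-1)/(4L)-C\sqrt{t\ell}\ge t/(8L)\ge\alpha t/2$$
when $C_0$ is large, a contradiction. The same argument applies to arm 1, and (19) proves (a).

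*Step 3: part (b) and the second moment.* With $\xi_t^{(k)}=\sum_{s\le t}X_s\epsilon_s^{(k)}I(A_s=k)$, part (a) gives $\|\hat\theta_t^{(k)}-\theta_k\|\le C(1+\|\xi_t^{(k)}\|)/t$. The bound on the second moment follows from $\mathbb E\|\xi_t^{(k)}\|^2\le\sigma^2m_X^2dt$.

For a fixed vector $v$, the process $\exp\{v'\xi_t^{(k)}-\sigma^2v'V_t^{(k)}v/2\}$ is a supermartingale with initial value at most one. Take $v=u\sqrt{(d+\ell)/t}$, where $u$ ranges over a $1/2$-net of the unit sphere of size at most $5^d$. Markov's inequality, a union bound and (a) give $\|\xi_t^{(k)}\|\le C\sqrt{t(d+\ell)}$. This proves (b).

*Step 4: part (c).* Parts (a), (b) and Lemma 4.3 give $\|f_s\|_\infty\le C_3a_s$ for $s\ge t_0$. So the optimal arm is selected at time $s+1$ unless $|\Delta'X_{s+1}|\le C_3a_s$. The difference between $V_t^{(k)}$ and the design matrix of the optimal rule therefore lies between $-P_t$ and $P_t$, where
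$$P_t=\sum_{s\le t_0}X_sX_s'+\sum_{t_0<s\le t}X_sX_s'I(|\Delta'X_s|\le C_3a_{s-1}).$$
By (1) and (17), $\|P_t\|\le C(t_0+\sum_{s<t}a_s+\sqrt{td\ell})\le Cta_t$. By (17) again, the design matrix of the optimal rule is within $Cta_t$ of $t\Sigma_k$.

*Step 5: part (d).* In the fixed setting this follows from (a). In the uniform setting, the summands of $(V_t^{(k)})^\circ=\sum_{s\le t}(X_sX_s')^\circ I(A_s=k)$ have Frobenius norm at most $m_X^2d$. By (2), their conditional means have Frobenius norm at most $m_X\sqrt L$. Azuma's inequality in Hilbert space [16, Theorem 3.5] bounds the martingale part by $Cd\sqrt{t\ell}$. ∎

## Appendix B: Proof of Lemma 3.1

The claim about changes of measure is immediate.

Let $\Psi$ be uniform on the sphere of radius $\sqrt d$. The density of $\Psi_1$ is at most $1$ everywhere, and at least $c$ on $[-1,1]$ [17, Lemma D.1]. This gives (A.IV). Condition (A.III) follows from rotation invariance and the bounds
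$$\mathbb E[\Psi_2^4\mid\Psi_1]\le\frac{3d^2}{d^2-1}\le4,\qquad\mathbb E[|\Psi_1|^3I(|\Psi_1|\le\tau)]\le\tau.$$
For traceless $Q$ we have $\mathbb E(\Psi'Q\Psi)^2=2d\|Q\|_F^2/(d+2)$, which gives (A.V).

Now let $X$ be isotropic and log-concave. Every two-dimensional orthogonal projection of $X$ has a density that is at most $Ce^{-c\|z\|}$, and at least $c$ on $[-c,c]^2$ [17, Lemma E.4]. The upper bound gives (A.III). Summing the lower bound over an orthonormal basis of $v^\perp$ gives, for $\tau\le1$,
$$\mathbb E[U^2I(0<v'X<\tau)]\ge c\tau.$$
The event $\{U<1/L\}$ contributes at most $C\tau/L^2$ to the left side, and $U\le m_X$. Hence (A.IV) holds for large $L$.

Finally, Letwin [13, Theorem 1.2] proves that $\mathrm{Var}(X'QX)\le8\|Q\|_F^2$ for symmetric $Q$. Guédon and Milman [8, Theorem 1.1] give $\mathbb P(U<1/2)\le Ce^{-c\sqrt d}$. For traceless $Q$, splitting at $U=1/2$ yields
$$\mathbb E\frac{(X'QX)^2}{\|X\|^2}\le\Big(\frac{32}d+Cde^{-c\sqrt d}\Big)\|Q\|_F^2\le\frac Cd\|Q\|_F^2,$$
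which is (A.V). ∎

## References

[1] Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

[2] Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. *Biometrika* 69, 61–67.

[3] Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67, 1329–1349.

[4] Ben Yahmed, A., Abeille, M., Janz, D. and Calauzènes, C. (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.

[5] Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

[6] Fan, W., Tan, K. and Wei, Y. (2025). Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.

[7] Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems* 3, 230–261.

[8] Guédon, O. and Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* 21, 1043–1068.

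[9] Hamidi, N. and Bayati, M. (2020). A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

[10] Hao, B., Lattimore, T. and Szepesvári, C. (2020). Adaptive exploration in linear contextual bandit. *AISTATS*.

[11] Kalvit, A. and Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.

[12] Kim, S.-J. and Oh, M. (2024). Local anti-concentration class: logarithmic regret for greedy linear contextual bandit. *NeurIPS*.

[13] Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

[14] Liu, Y., Tan, V. Y. F. and Xu, Y. (2026). Sampling allocation of LinUCB: optimal design limits in the small-gap regime. arXiv:2610.06213.

[15] Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A. and Pirotta, M. (2021). Leveraging good representations in linear contextual bandits. *ICML*.

[16] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

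[17] Song, Y. and Zhou, M. (2022). Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735.

[18] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
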